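# Norm-Independent Stability and Generalization Bounds for Kernel Supervised PCA with Finite-Rank Label Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel supervised principal component analysis (KSPCA) fits at least as many parameters as it has examples. Its known generalization bound relies on bounded norms and controls only the value of the objective. We show that if the label kernel has rank $r$, then resampling one of $m$ iid examples moves the learned projection by $O(r^3/\sqrt m)$ in mean squared Hilbert-Schmidt norm. This holds for every distribution and input kernel, with no eigengap, moment condition or dependence on the dimension. Suppose the features are passed to a semialgebraic moment classifier, such as nearest centroid or least squares. Then leave-one-out estimates the error of the classifier trained on all but one example to within $O(m^{-1/3})$, with a constant depending only on $r$, the classifier and the confidence. Both exponents of $m$ are sharp. The rank condition cannot be dropped: both conclusions fail for kernel PCA, even with a bounded kernel. For arbitrary label kernels, analogous bounds hold when exact eigenvectors are replaced by a limited number of subspace iterations. Our main tool extends the Gotsman-Linial inequality from signs of polynomials to singular subspaces of polynomial matrices.

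**Keywords:** Kernel Supervised PCA, Stability, Generalization Bound, Eigengap

## 1. Introduction

Kernel supervised principal component analysis (KSPCA) (Barshan et al., 2011) extracts the features that depend most strongly on the labels, as measured by the Hilbert-Schmidt Independence Criterion (HSIC) (Gretton et al., 2005). It takes one kernel on the inputs and one on the labels, and solves a single eigenvalue problem. Kernel PCA is the special case in which the label kernel matrix is the identity.

Ashtiani and Ghodsi (2015) asked why a method with so many parameters does not over-fit. Their answer was that the relevant norms are small. For bounded inputs and a linear kernel on bounded scalar labels, they bounded the excess HSIC by $O(m^{-1/2})$ in any dimension. They also asked what happens for arbitrary label kernels, with kernel PCA in mind.

However, a bound on the objective leaves much of the question open. Orthogonal subspaces can have the same HSIC, so the learned mapping might still change completely with a single example. Moreover, common classifiers are invariant to rescaling of the features, so a tiny change in HSIC can hide a large change in classification error. The standard remedy is to assume an eigengap and a margin.

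In this paper we show that, for label kernels of finite rank, stability requires no eigengap, no margin and no bound on the norms. The KSPCA subspace is stable under every distribution. So are the predictions of standard classifiers fitted to the features on the same data, and this yields a leave-one-out generalization bound. The finite rank is essential. We construct a bounded kernel whose first principal component is nearly the feature vector of the sample median, which changes with probability about one half when one example is resampled.

Earlier bounds for learned subspaces mostly follow Davis and Kahan (1970) and divide by an eigengap. This includes results for kernel PCA (Zwald and Blanchard, 2005), projections followed by a predictor (Mohri et al., 2015; Foster et al., 2019) and two-block methods (Miao et al., 2026). Precise resampling results are known for specific random matrix models (Wang, 2022; Zhu and Kunisky, 2026). Caponnetto and Rakhlin (2006) showed that sampling noise stabilizes empirical risk minimizers even without a unique optimum, provided that the class is Donsker. Bagging gives stability without distributional assumptions, but changes the algorithm (Soloff et al., 2024). The link between stability and leave-one-out is classical (see Bousquet and Elisseeff, 2002). Closest to our use of it, Devroye and Wagner (1979) gave distribution-free bounds for potential function rules with restricted kernels. Those rules resemble two-class KSPCA, where no eigenvalues have to be compared.

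Our technique builds on the recent proof of the asymptotic Gotsman-Linial conjecture (OpenAI, 2026), which concerns the sign of a single polynomial. Singular vectors are algebraic functions whose branches can mix and change order, so they require a further argument.

Section 2 reviews influences and Section 3 defines KSPCA. We state the results in Section 4, prove them in Section 5 and conclude in Section 6.

## 2. Influence and Polynomial Threshold Functions

**Notations.** Let $k$ and $l$ be measurable kernels on $\mathcal X$ and $\mathcal Y$ with separable reproducing kernel Hilbert spaces. They need not be bounded. Let $\phi:\mathcal X\to\mathcal F$ be the feature map of $k$, and let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. Norms of matrices and operators are Hilbert-Schmidt norms unless stated otherwise. For $\sigma\in\{-1,1\}^n$, we write $\sigma^i$ for $\sigma$ with coordinate $i$ flipped.

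**Definition 1 (Total Influence)** For a matrix-valued function $F$ on $\{-1,1\}^n$ and uniform $\sigma$,

$$\mathrm{Inf}(F):=\sum_{i=1}^n\mathbb E\,\|F(\sigma)-F(\sigma^i)\|^2 .$$

If the values of $F$ are class labels, the squared distance is read as the indicator that the two values differ.

The following bound was conjectured, up to its constant, by Gotsman and Linial (1994). For fixed degree, Kane (2012) had proved it up to logarithmic factors.

**Theorem 2 (OpenAI, 2026)** If $p$ is a real polynomial of degree at most $D$ on $\{-1,1\}^n$, then $\mathrm{Inf}(\mathbf 1[p\ge0])\le 8D\sqrt n$.

## 3. Kernel Supervised Principal Component Analysis

Let $S=\{(x_i,y_i)\}_{i=1}^m$. Let $\Phi$ have columns $\phi(x_i)$, with mean $\bar\phi$, and put $L_{ij}=l(y_i,y_j)$ and $H=I-\frac1m\mathbf 1\mathbf 1^T$. KSPCA with $q$ features maximizes $\mathbf{tr}(U^*\Phi HLH\Phi^*U)$ subject to $U^*U=I_q$.

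We say that $l$ has rank at most $r$ if $l(y,y')=\psi(y)^T\psi(y')$ for some $\psi:\mathcal Y\to\mathbb R^r$. This covers every label kernel on $r$ classes, and the linear kernel on $r$ real responses. In this case

$$\Phi HLH\Phi^*=C_SC_S^*,\qquad C_S:=\sum_{i=1}^m(\phi(x_i)-\bar\phi)\,\psi(y_i)^T. \tag{1}$$

**Definition 3 (Leading Projector)** Let $C:\mathbb R^r\to\mathcal F$ be linear. An eigenvalue of $CC^*$ is *retained* if it is positive and fewer than $q$ eigenvalues, counted with multiplicity, exceed it. We denote by $\Pi_q(C)$ the orthogonal projector onto the retained eigenspaces.

The output of KSPCA is $P_S:=\Pi_q(C_S)$. Thus directions tied for the last place are all kept, and directions with zero HSIC are dropped. If $(u_a,v_a)$ are the retained pairs of left and right singular vectors of $C_S$, the extracted features are

$$f_S(x):=\sum_a\langle u_a,\phi(x)-\bar\phi\rangle\,v_a\in\mathbb R^r. \tag{2}$$

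This is an isometric copy of $P_S(\phi(x)-\bar\phi)$, and it does not depend on the choice of singular vectors.

For classification, each label $y$ determines a class $\kappa(y)$ in a fixed finite set. Recall that a set is semialgebraic if it is a finite Boolean combination of polynomial inequalities.

**Definition 4 (Moment Rule)** A moment rule predicts the class of $x$ from $f_S(x)$ and from the sums of $1$, $f_S(x_i)$ and $f_S(x_i)f_S(x_i)^T$ over the training examples of each class. Its decision regions are fixed semialgebraic sets in these quantities.

Examples are nearest centroid, least squares and ridge classification (with or without an intercept), and linear discriminant analysis with fixed priors. Singular matrices may be pseudo-inverted, and ties between classes broken in a fixed order. We write $h_S$ for the resulting classifier and $R(h):=\Pr_{\mathcal D}[h(x)\ne\kappa(y)]$ for the error of $h$.

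## 4. A Norm-Independent Generalization Bound for KSPCA

The training error cannot serve as an estimate of $R(h_S)$. If the $\phi(x_i)$ are orthonormal and the labels are independent coin flips, KSPCA separates the training set perfectly and has error $1/2$.

We therefore use leave-one-out. Given iid examples $z_0,\dots,z_m$, where $z_i=(x_i,y_i)$, let $h_i$ be obtained by running both KSPCA and the moment rule on all examples except $z_i$. The learner outputs $h_0$ and reports

$$\hat R:=\frac1{m+1}\sum_{i=0}^m\mathbf 1[h_i(x_i)\neq\kappa(y_i)].$$

**Theorem 5 (Main Result)** Let the distribution $\mathcal D$, the input kernel $k$ and the number of features $q$ be arbitrary. Assume that $l$ has rank at most $r$.

(i) Let $S\sim\mathcal D^m$, and obtain $S'$ by replacing the first $j$ examples by fresh draws. Then, with an absolute implied constant,

$$\mathbb E\,\|P_S-P_{S'}\|^2=O\left(r^3\sqrt{j/m}\right). \tag{3}$$

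(ii) For every moment rule there is a constant $\Lambda$, depending only on the rule and on $r$, such that for all $\epsilon>0$,

$$\Pr\left[\,|R(h_0)-\hat R|>\epsilon\,\right]\le\frac{\Lambda}{\sqrt{m\epsilon^3}}. \tag{4}$$

The theorem says that the mapping is stable and that its error can be measured. It does not compare $P_S$ with a population optimum, which under these hypotheses may be non-unique or undefined.

For an arbitrary label kernel, fix any measurable $g:\mathcal Y\to\mathbb R^q$ independently of the sample, and let $\Gamma$ have rows $g(y_i)^T$. Then $t$ steps of subspace iteration produce

$$W_S:=(\Phi HLH\Phi^*)^t\,\Phi H\Gamma .$$

**Theorem 6 (Arbitrary Label Kernels)** Let $\mathcal D$, $k$ and $l$ be arbitrary, and let $t\ge1$. Define $P_S$ and $f_S$ using $W_S$ in place of $C_S$. Then the left side of (3) is $O(q^3t\sqrt{j/m})$. The left side of (4) is at most $\Lambda t/\sqrt{m\epsilon^3}$, where $\Lambda$ depends only on $q$ and the moment rule.

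Few iterations are needed to nearly solve the optimization problem. Let the coordinates of $g$ be independent centered Gaussian processes with covariance $l$. By Musco and Musco (2015, Theorem 1), $t=O(\log(m)/\eta)$ steps then attain a $1-\eta$ fraction of the optimal empirical HSIC with probability at least $0.99$, without an eigengap.

**Theorem 7 (Lower Bounds)** Take $q=j=1$, and let the rule be the sign of least squares regression, without intercept, on classes $\pm1$. There is a constant $c>0$ such that, for all large $m$, each of the following holds for some distribution and some kernels bounded by $1$.

(a) For odd $m$, the label kernel has rank $2$ and $\mathbb E\|P_S-P_{S'}\|^2\ge c/\sqrt m$.

(b) The label kernel has rank $1$ and $\Pr[\hat R-R(h_0)\ge cm^{-1/3}]\ge c$.

(c) The label kernel has rank $100m^2$, and

$$\mathbb E\|P_S-P_{S'}\|^2\ge\tfrac12,\qquad \Pr\left[|R(h_0)-\hat R|>\tfrac15\right]\ge\tfrac1{12}.$$

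Both inequalities in (c) also hold for kernel PCA, that is, for $L=I$.

By (c), some polynomial dependence on $r$ is necessary in (3), and Theorem 6 is false for exact eigenvectors.

## 5. Proofs

Uniform convergence is not available here, because the classifiers range over a class of infinite VC dimension and have no margin. Instead, we encode resampling by random signs. This turns $C_S$ into a quadratic matrix polynomial on the cube.

### 5.1 An Influence Inequality for Singular Subspaces

**Theorem 8 (Influence of Singular Subspaces)** Let $C(\sigma)$ be a real $d\times r$ matrix whose entries are polynomials of degree at most $D\ge1$ on $\{-1,1\}^n$. Then for all $d$ and $q$,

$$\mathrm{Inf}(\Pi_q(C))\le 2736\,r^3D\sqrt n .$$

Put $A=C^TC$ and $\Delta=2rD$. Call a complex polynomial $g(\sigma,\lambda)$ *admissible* if its degree is at most $\Delta$ when each $\sigma_i$ has weight $1$ and $\lambda$ has weight $2D$. The entries of $g(\sigma,A(\sigma))$ then have degree at most $\Delta$. We first treat singular vectors that are selected by one sign condition.

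**Lemma 9** Suppose that $A(\sigma)$ has $r$ distinct positive eigenvalues for every $\sigma$. Let $\Omega$ be the set of pairs $\omega=(\sigma,\lambda)$ with $\lambda$ an eigenvalue of $A(\sigma)$, and let $u_\omega,v_\omega$ be the corresponding real unit left and right singular vectors. Let $b$ be real, admissible and nowhere zero on $\Omega$. Then

$$Q(\sigma):=\sum_{\omega=(\sigma,\lambda):\ b(\omega)>0}u_\omega u_\omega^T\qquad\text{satisfies}\qquad\mathrm{Inf}(Q)\le684\,r\Delta\sqrt n .$$

The proof builds an approximate matching between the eigenvalues at neighbouring vertices. Steps 1, 2 and 4 adapt the scalar argument of OpenAI (2026), to which we owe the weighted degree operator, its duality under parity and its commutators with the coordinates. The new ingredients are the passage to $\Omega$ and the random phases of Step 3. These phases separate the eigenvectors however close their eigenvalues are.

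**Proof** Let $\mathcal E$ be the space of functions $\{-1,1\}^n\to\mathbb C^r$ with the counting inner product. For $\omega=(\sigma,\lambda)$, take the function that equals $v_\omega$ at $\sigma$ and zero elsewhere. These functions form an orthonormal basis of $\mathcal E$, and we identify functions on $\Omega$ with diagonal operators in this basis.

Let $V_j\subseteq\mathcal E$ consist of the functions of degree at most $j$, with $V_j=0$ for $j<0$. An admissible $g$ acts as multiplication by $g(\sigma,A(\sigma))$, so $gV_j\subseteq V_{j+\Delta}$.

For a nowhere zero $w:\Omega\to\mathbb C$, let $P_j^w$ be the orthogonal projector onto $wV_j$, and define

$$M^w:=\frac n2I-\sum_{j=0}^{n-1}P_j^w .$$

This operator has eigenvalue $j-n/2$ on $wV_j\ominus wV_{j-1}$, a space of dimension $r\binom nj$. Hence $\|M^w\|^2=n|\Omega|/4$, where $|\Omega|=r2^n$. If $|\theta|\equiv1$, then $M^{\theta w}=\theta M^w\theta^*$. Put $\Theta=|\Omega|\Delta\sqrt n$.

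*Step 1: changing the weight.* We claim that for every nowhere zero admissible $g$ and every nowhere zero $w$,

$$\|M^{wg}-M^w\|^2\le19\,\Theta. \tag{5}$$

If $\Delta>\sqrt n$, this follows from the triangle inequality, so assume $\Delta\le\sqrt n$. The spaces $wgV_j$ and $wV_j$ have equal dimension, and both contain $wgV_{j-\Delta}$. Therefore

$$\|P_j^{wg}-P_j^w\|^2\le2(\dim V_j-\dim V_{j-\Delta})=2|\Omega|\,p_j,$$

where $p_j=\sum_{t=0}^{\Delta-1}\Pr[B+t=j]$ and $B\sim\mathrm{Bin}(n,1/2)$. Let $c_j=1+(j-n/2)^2/n$. Then $\sum_jc_jp_j\le\frac94\Delta$ and $\sum_j1/c_j\le1+\pi\sqrt n$. By the Cauchy-Schwarz inequality, $(\sum_j\sqrt{p_j})^2\le\frac94(1+\pi)\Delta\sqrt n$. Summing the norms over $j$ gives (5).

From now on, let $w=|b|^{1/2}$, $s=\mathrm{sgn}\,b$ and $M=M^w$. Define

$$a_{\omega\omega'}:=4|M_{\omega\omega'}|^2,\qquad \rho_{\omega\omega'}:=\langle u_\omega,u_{\omega'}\rangle^2 .$$

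Write $\omega\sim\omega'$ if the underlying vertices are adjacent. Sums over pairs run over ordered pairs.

*Step 2: the weights $a$ respect signs.* Let $\chi=\prod_i\sigma_i$. Since $V_j^\perp=\chi V_{n-1-j}$, we have $(wV_j)^\perp=\chi w^{-1}V_{n-1-j}$. It follows that $M^{1/w}=-\chi M\chi$. Also, $b/w=sw$, so $M^{b/w}=sMs$. Now (5) gives $\|sMs+\chi M\chi\|^2\le19\Theta$. Keeping only the diagonal entries and the adjacent pairs of opposite sign, we get

$$\sum_\omega a_{\omega\omega}+\sum_{\omega\sim\omega',\ s_\omega\ne s_{\omega'}}a_{\omega\omega'}\le19\,\Theta. \tag{6}$$

*Step 3: the weights $a$ respect directions.* Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, and set

$$g(\sigma,\lambda):=\mathbf{tr}\left(C^TGC\ \mathrm{adj}(\lambda I-A)\right).$$

Both $g$ and $\bar g$ are admissible. At $\omega=(\sigma,\lambda)$, the adjugate is a nonzero real multiple of $v_\omega v_\omega^T$. So $g(\omega)$ is a nonzero real multiple of $\zeta_\omega:=u_\omega^TGu_\omega$, which is almost surely nonzero. The real factor, which contains all the eigengaps, cancels in

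$$\theta:=g/\bar g=\zeta/\bar\zeta .$$

By (5), both $M^{\theta w}$ and $M^w$ are within $\sqrt{19\Theta}$ of $M^{w/\bar g}$. Hence

$$\sum_{\omega,\omega'}|\theta_\omega-\theta_{\omega'}|^2|M_{\omega\omega'}|^2=\|\theta M\theta^*-M\|^2\le76\,\Theta .$$

The variables $\zeta_\omega$ and $\zeta_{\omega'}$ are standard complex Gaussians with correlation $\rho_{\omega\omega'}\in[0,1]$. The function $\zeta/\bar\zeta$ has mean zero and modulus one, so its Hermite expansion gives $\mathbb E\,\theta_\omega\bar\theta_{\omega'}\le\rho_{\omega\omega'}$. Thus $\mathbb E|\theta_\omega-\theta_{\omega'}|^2\ge2(1-\rho_{\omega\omega'})$. Since $M$ does not depend on $G$, averaging yields

$$\sum_{\omega,\omega'}a_{\omega\omega'}(1-\rho_{\omega\omega'})\le152\,\Theta. \tag{7}$$

*Step 4: the weights $a$ concentrate on edges.* Let $Z$ be multiplication by $\sigma_i$. It is a self-adjoint unitary that maps $wV_j$ into $wV_{j+1}$. So $Z=Z_-+Z_0+Z_+$, where the three parts shift the eigenvalue of $M$ by $-1$, $0$ and $1$. With the unitary $J=\exp(\mathrm i\pi M/2)$,

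$$MZ-ZM=Z_+-Z_-=\frac{JZJ^*-J^*ZJ}{2\mathrm i}.$$

This has operator norm at most $1$, so each of its rows has length at most $1$. That is, for every $\omega=(\sigma,\lambda)$ and every $i$,

$$\sum_{\omega'=(\sigma',\lambda'):\ \sigma'_i\ne\sigma_i}a_{\omega\omega'}\le1. \tag{8}$$

Let $\mu_t$ be the sum of $a_{\omega\omega'}$ over pairs whose vertices are at Hamming distance $t$. Summing (8) gives $\sum_tt\mu_t\le n|\Omega|$, while $\sum_t\mu_t=4\|M\|^2=n|\Omega|$. Hence $\sum_{t\ge2}\mu_t\le\mu_0$, and

$$n|\Omega|-\mu_1\le2\mu_0. \tag{9}$$

*Step 5: conclusion.* For $\omega=(\sigma,\lambda)$, let $e(\omega,i)=1-\sum a_{\omega\omega'}\rho_{\omega\omega'}$, where the sum is over the $\omega'$ with vertex $\sigma^i$ and $s_{\omega'}=s_\omega$. By (8), $e(\omega,i)\ge0$. If $s_\omega=1$, then (8) also gives $1-u_\omega^TQ(\sigma^i)u_\omega\le e(\omega,i)$.

Orthogonal projectors satisfy $\|Q-Q'\|^2=\mathbf{tr}\,Q(I-Q')+\mathbf{tr}\,Q'(I-Q)$. Therefore $2^n\,\mathrm{Inf}(Q)\le2\sum_{\omega,i}e(\omega,i)$. By (9),

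$$\sum_{\omega,i}e(\omega,i)\le2\mu_0+\sum_{\omega\sim\omega',\ s_\omega\neq s_{\omega'}}a_{\omega\omega'}+\sum_{\omega\sim\omega'}a_{\omega\omega'}(1-\rho_{\omega\omega'}).$$

The diagonal part of $\mu_0$ appears in (6). Its off-diagonal part appears in (7), because distinct singular vectors at the same vertex have $\rho=0$. So the right side is at most $2(19+152)\Theta=342\Theta$, and the lemma follows. ■

**Proof of Theorem 8** Let $p(\sigma,\lambda)=\det(\lambda I-A(\sigma))$, and consider the $2r$ admissible polynomials

$$\mathcal B=\{\pm\lambda\,\partial_\lambda^jp:\ 1\le j\le r\}.$$

Descartes' rule of signs is exact for real-rooted polynomials. Applied to $t\mapsto p(\sigma,\lambda+t)$ at an eigenvalue $\lambda>0$, it shows that the signs of the derivatives of $p$ determine how many eigenvalues exceed $\lambda$. The polynomial with $j=r$ detects whether $\lambda>0$. So whether an eigenvalue $\lambda$ of $CC^T$ is retained is a function of the bits $\mathbf 1[b(\sigma,\lambda)>0]$, $b\in\mathcal B$, and this function does not depend on $\sigma$.

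Let $Q_b(\sigma)$ project onto the positive eigenspaces of $b(\sigma,CC^T)$, and let $P=\Pi_q(C)$. If symmetric matrices $X,X'$ have orthonormal eigenbases $(u_a),(u'_{a'})$ and eigenvalues $(\xi_a),(\xi'_{a'})$, then

$$\|X-X'\|^2=\sum_{a,a'}(\xi_a-\xi'_{a'})^2\langle u_a,u'_{a'}\rangle^2 .$$

Apply this with eigenbases of $CC^T$ at $\sigma$ and $\sigma^i$. Whenever exactly one vector of a pair is retained, one of the bits differs. Hence $\mathrm{Inf}(P)\le\sum_{b\in\mathcal B}\mathrm{Inf}(Q_b)$.

It remains to remove the non-degeneracy assumptions of Lemma 9. Add zero rows so that $d\ge r$, and fix $b\in\mathcal B$. Choose $\eta>0$ below every positive eigenvalue of the finitely many matrices $b(\sigma,CC^T)$. Then $Q_b$ is the positive spectral projector of the nonsingular matrix $b(\sigma,CC^T)-\eta I$.

Now replace $C$ by $C+E$ for a constant matrix $E$, keeping the polynomial $b$ unchanged. The projector is continuous at $E=0$, and it excludes the kernel because $b(\sigma,0)=0$. For each $\sigma$, the determinant and the discriminant of $(C+E)^T(C+E)$ are nonzero polynomials in $E$. So Lemma 9 applies to $C+E$ and $b-\eta$ for almost every small $E$. Letting $E\to0$ gives $\mathrm{Inf}(Q_b)\le1368\,r^2D\sqrt n$, and we sum over $\mathcal B$. ■

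### 5.2 From the Cube to Random Samples

Fix two samples of size $m$ and disjoint blocks $B_1,\dots,B_n\subseteq\{1,\dots,m\}$. Let $S(\sigma)$ use the second sample on the blocks with $\sigma_i=-1$, and the first sample elsewhere. We call $\sigma\mapsto F(S(\sigma))$ a *restriction* of a statistic $F$.

A statistic has *order* $D$ if it is a sum of terms that each depend on at most $D$ examples. Its restrictions are then polynomials of degree at most $D$. The next lemma is the blocking argument of Peres (2004).

**Lemma 10** Let $F$ be symmetric in the examples. Suppose that, for every $n$, all its restrictions to $\{-1,1\}^n$ have influence at most $\Lambda\sqrt n$. Then $\mathbb E\|F(S)-F(S')\|^2\le\Lambda/\sqrt n$ in each of the following cases:

(a) $j$ examples are resampled, and $n=\lfloor m/j\rfloor$;

(b) each example is resampled independently with probability $1/n$.

**Proof** Draw the two samples independently from $\mathcal D^m$. For fixed blocks, the pair $(S(\sigma),S(\sigma^i))$ is distributed as a sample together with its copy resampled on $B_i$. For (a), take $n$ blocks of size $j$. For (b), assign each index to an independent uniform block. In both cases, each of the $n$ terms of the influence has expectation $\mathbb E\|F(S)-F(S')\|^2$. ■

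The usual second moment argument would turn (a) into a leave-one-out rate of $m^{-1/4}$. Smoothing by means of (b) improves this.

**Lemma 11** Suppose that, for every $x$, the statistic $S\mapsto h_S(x)$ satisfies the hypothesis of Lemma 10 with $\Lambda\ge1$. Then $\Pr[|R(h_0)-\hat R|>\epsilon]\le23\Lambda/\sqrt{m\epsilon^3}$.

**Proof** We may assume $1/m\le\epsilon\le1$. Put $n=\lceil m\epsilon\rceil$ and $p=1/n$. Let $g_i=\mathbf 1[h_i(x_i)\ne\kappa(y_i)]-R(h_i)$. Let $\tilde g_i$ be the average of $g_i$ when each example other than $z_i$ is resampled with probability $p$. By Lemma 10,

$$\mathbb E|R(h_i)-R(h_0)|\le\Lambda/\sqrt m,\qquad\mathbb E|g_i-\tilde g_i|\le2\Lambda/\sqrt n. \tag{10}$$

Take the orthogonal (Efron-Stein) decomposition $g_i=\sum_Ug_{i,U}$ over subsets $U$ of the examples (O'Donnell, 2014, Chapter 8). Since $g_i$ has mean zero in $z_i$, only sets containing $i$ occur, and $\tilde g_i=\sum_U(1-p)^{|U|-1}g_{i,U}$. Orthogonality and the Cauchy-Schwarz inequality give

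$$\mathbb E\Big(\sum_i\tilde g_i\Big)^2\le\sum_i\sum_{U\ni i}|U|(1-p)^{2(|U|-1)}\,\mathbb E g_{i,U}^2\le\sum_i\Big(\mathbb Eg_i^2+\frac1p\,\mathbb E[g_i(g_i-\tilde g_i)]\Big).$$

The second step uses $(u+1)(1-p)^{2u}\le1+(1-(1-p)^u)/p$ for integers $u\ge0$. Since $|g_i|\le1$, (10) bounds the right side by $3\Lambda(m+1)\sqrt n$.

Now $\hat R-R(h_0)$ is the average over $i$ of $(R(h_i)-R(h_0))+(g_i-\tilde g_i)+\tilde g_i$. Apply Markov's inequality to the first two parts and Chebyshev's inequality to the third. The probability in question is at most

$$\frac2\epsilon\left(\frac\Lambda{\sqrt m}+\frac{2\Lambda}{\sqrt n}\right)+\frac{12\Lambda\sqrt n}{m\epsilon^2}\le\frac{23\Lambda}{\sqrt{m\epsilon^3}},$$

where we used $m\epsilon\le n\le2m\epsilon$. ■

### 5.3 Proof of the Main Result

We prove Theorems 5 and 6 together.

**Proof** Let $C_S:\mathbb R^r\to\mathcal F$ be any symmetric statistic of order $D$. The operator (1) has $D=2$. The operator $W_S$ has $q$ columns and $D=4t+2$.

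A restriction of $C_S$ takes finitely many values, so their ranges lie in a common finite-dimensional space. Theorem 8 applies whatever its dimension. Together with Lemma 10(a) and $\lfloor m/j\rfloor\ge m/(2j)$, it gives

$$\mathbb E\|P_S-P_{S'}\|^2=O(r^3D\sqrt{j/m}).$$

For the classifier, put $A=C_S^*C_S$ and $c(x)=C_S^*(\phi(x)-\bar\phi)$. Then (2) reads $f_S(x)=N(A)c(x)$, where $N(A)=\sum_a\lambda_a^{-1/2}v_av_a^T$ and the sum is over the retained eigenvalues. The map $N$ is first-order definable over the reals.

For fixed $x$, the prediction $h_S(x)$ is therefore a definable function of $A$, $c(x)$ and the class sums of $1$, $c(x_i)$ and $c(x_i)c(x_i)^T$. By the Tarski-Seidenberg theorem, definable sets are semialgebraic (Bochnak et al., 1998). So $h_S(x)$ is determined by the signs of finitely many polynomials $F_1,\dots,F_s$ in these statistics. The polynomials depend only on $r$, the rule and $q$, and we may assume $q\le r$.

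Each of the statistics has order at most $2D+3\le5D$. The sign of $F_a$ is determined by $\mathbf 1[F_a\ge0]$ and $\mathbf 1[-F_a\ge0]$. By Theorem 2 and a union bound, every restriction of $S\mapsto h_S(x)$ has influence at most $80D\sqrt n\sum_a\deg F_a$. Lemma 11 completes the proof. ■

### 5.4 Proof of the Lower Bounds

**Proof of Theorem 7(a)** Let $x$ be uniform on $\{\pm e_1,\pm e_2\}$, let $y=x$, and use linear kernels. Then $C_S=\mathrm{diag}(n_1,n_2)-m\bar x\bar x^T$, where $n_a$ counts the examples on axis $a$.

With probability $\Omega(m^{-1/2})$, the difference $n_1-n_2$ equals $1$ in $S$ and $-1$ in $S'$. Given the axes, the signs are independent. So by the central limit theorem, $m\|\bar x\|^2\le1/10$ in both samples with conditional probability bounded below. The leading eigenvectors are then within angle $1/18$ of the first and second axis respectively. ■

**Proof of Theorem 7(b)** We run many copies of the familiar tied majority vote (see Nachum et al., 2025). Let $m_1=m+1$ and $G=\lfloor\gamma m_1^{1/3}\rfloor$ for a small constant $\gamma$. Let $x$ be uniform on $\{\pm e_1,\dots,\pm e_G\}$, let $y$ be an independent uniform sign, and use linear kernels. Every classifier has error $1/2$.

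Put $v=\sum_iy_ix_i$ and $w=\sum_ix_i$, and let $n_g$ count the examples on axis $g$. By the Chernoff and Hoeffding bounds, the following hold with probability $1-o(1)$, where $\tilde O$ hides logarithms:

- every $n_g$ lies between $m_1/(2G)$ and $2m_1/G$;
- $\|v\|_\infty$ and $\|w\|_\infty$ are $\tilde O(m^{1/3})$;
- $\sum_iy_i=\tilde O(m^{1/2})$ and $\langle v,w\rangle=\sum_iy_i\langle x_i,w\rangle=\tilde O(m^{5/6})$.

Let $\bar y$ be the mean of the labels other than $y_i$. The prediction $h_i(x_i)$ is the sign of

$$\left\langle v-y_ix_i-\bar y(w-x_i),\ x_i-\tfrac1m(w-x_i)\right\rangle=\langle v,x_i\rangle-y_i+o(1).$$

It is wrong whenever $y_i\langle v,x_i\rangle\le0$. So axis $g$ contributes at least $(n_g-|v_g|)/2$ errors, and it contributes $n_g$ errors if $v_g=0$. Consequently $\hat R\ge\frac12+\frac1{8G}$, provided that some $v_g$ vanishes and $\|v\|_1\le m_1/(4G)$.

Each $n_g$ is even with probability at least $1/2$. So with probability at least $1/3$, at least $G/4$ of them are even. Given counts in the above range, the corresponding $v_g$ vanish independently, each with probability at least $\frac12\sqrt{G/m_1}$. Thus some $v_g$ vanishes with probability at least $\frac13(1-e^{-\gamma^{3/2}/8})-o(1)$.

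Since $\mathbb E\|v\|_1^2\le Gm_1$, the condition on $\|v\|_1$ fails with probability at most $16\gamma^3$. For small $\gamma$, the difference of these two probabilities is bounded below by a positive constant. ■

**Proof of Theorem 7(c)** Let $T=100m^2$, and let $x$ be uniform on $\{1,\dots,T\}$. Given $x$, the class $\kappa$ equals $+1$ with probability $1/4$ if $x\le T/2$, and with probability $3/4$ otherwise. Let $y=(x,\kappa)$ and $l(y,y')=\mathbf 1[x=x']$. With probability at least $0.99$, all $m+1$ inputs are distinct. We work on this event, on which $L=I$.

Put $a=\lceil m/2\rceil$, $N=m-a$ and $b(x)=\eta^{T+1-x}$. For orthonormal $e_0,\dots,e_T$, define

$$\phi(x)=\sqrt{1-b(x)^2}\;e_x+\frac{b(x)}{\sqrt{N+1/2}}\;e_0 .$$

Then $\|\phi(x)\|\le1$. We study the limit $\eta\to0$ with $m$ fixed. There are finitely many samples, so one small $\eta$ works for all of them.

*The principal component.* Order a training set as $x_1<\dots<x_m$, and write $b_j=b(x_j)$ and $K=\Phi^*\Phi$. The principal component is proportional to $\Phi\alpha$, where $\alpha$ maximizes $\alpha^TK\alpha$ over unit vectors with zero sum. With $\xi_j=\alpha_jb_j/b_a$,

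$$\alpha^TK\alpha=1+b_a^2F(\xi),\qquad F(\xi)=\frac{(\sum_j\xi_j)^2}{N+1/2}-\sum_j\xi_j^2 .$$

Here $\xi_a=\alpha_a$, and $|\xi_j|\le\eta$ for $j<a$. The form $F$ is negative definite in its last $N$ coordinates. Given $\tau=\sum_{j\le a}\xi_j$, it is maximized by setting each of them to $2\tau$. Hence

$$F(\xi)\le2\tau^2-\sum_{j\le a}\xi_j^2=\alpha_a^2+O(\eta).$$

Among unit zero-sum vectors supported on $\{1,\dots,a\}$, the largest value of $\alpha_a^2$ is $1-1/a$. It is attained only at $\pm\alpha^*$, where $\alpha^*_a=\sqrt{1-1/a}$ and $\alpha^*_j=-\alpha^*_a/(a-1)$ for $j<a$.

Starting from $\alpha^*$, set $\alpha_j=2\alpha_a^*b_a/b_j$ for $j>a$, adjust $\alpha_1$ to restore the zero sum, and normalize. This test vector has $F\to1-1/a$. So every maximizer has $F\ge0$ for small $\eta$, which forces $\xi$ to be bounded and $\alpha_j\to0$ for $j>a$. It follows that, up to sign, every maximizer converges to $\alpha^*$, with $F\to1-1/a$. In particular, the top eigenvalue is simple for small $\eta$, and

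$$\|P_S-e_{x_a}e_{x_a}^T\|^2\to2/a. \tag{11}$$

*The classifier.* Let $\beta=\sum_jb_j\alpha_j/(N+1/2)=O(b_a)$ and $\nu=\langle\Phi\alpha,\bar\phi\rangle$. The eigenvalue equation reads

$$b_j\beta-\nu=(b_j^2+b_a^2F)\,\alpha_j .$$

Taking $j=1$ shows that $\nu/b_a^2$ has a positive limit. Taking $j=a$ then shows the same for $\beta/b_a$. Up to a positive factor, the feature of an input $x$ outside the training set is $b(x)\beta-\nu$. For small $\eta$, it is positive if $x>x_a$ and negative if $x<x_a$.

The training features are positively proportional to $\alpha$, so the least squares slope has the sign of $\sum_j\kappa_j\alpha_j$. This sign is $\kappa_a$ whenever both classes occur below $x_a$. As $m\to\infty$, that happens with probability $1-o(1)$, and $x_a/T\to1/2$ in probability. Hence the error is $\frac14+o(1)$ if $\kappa_a=1$, and $\frac34+o(1)$ otherwise.

*Resampling.* The training sets of $h_0$ and $h_1$ form a pair $(S,S')$. Their medians differ with conditional probability $2a(m+1-a)/(m(m+1))\to1/2$. By (11), $\mathbb E\|P_S-P_{S'}\|^2\ge0.99-o(1)$.

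Given the inputs, two different medians have different classes with probability at least $3/8$. So with probability at least $0.99\cdot\frac3{16}-o(1)$, we have $|R(h_0)-R(h_1)|>2/5$. One of the two errors is then more than $1/5$ away from $\hat R$. By symmetry, this happens for $h_0$ with probability at least $0.09-o(1)$, which exceeds $1/12$ for large $m$. ■

## 6. Conclusions

We showed that KSPCA with a finite-rank label kernel is stable for every distribution and input kernel, and that leave-one-out measures the error of moment classifiers built on it. The reason is algebraic: the learned operator has low degree in the data and few columns. The same argument covers arbitrary label kernels under a limited number of subspace iterations. For exact eigenvectors it cannot, since kernel PCA is unstable for some bounded kernels.

Two quantitative questions remain. The subspace is uniformly stable when $r=o(m^{1/6})$ and can be unstable when $r$ is of order $m^2$, and we do not know the true threshold. Also, the constant in (4) comes from quantifier elimination, and we have not shown that it is polynomial in $r$.
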